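# Locally solvable analytic constraints

Claude

*Autonomous unpublished manuscript*

Craven treated an equality constraint $h(x)=0$ by a chart from the kernel of $h'(a)$ onto the solution set. He asserted that such a chart exists whenever the kernel is uniformly tangent to that set. The assertion fails for $C^\infty$ maps. For a prescribed derivative whose kernel is separable or complemented, it is shown to hold for all analytic maps exactly when the derivative has closed range. In arbitrary Banach spaces, real or complex, an analytic equation has a local Lipschitz error bound if and only if the derivative has closed range and a nonempty open set of kernel directions is tangent to the solution set at the given point. Applications are made to cone-constrained programs and to the Łojasiewicz inequality.

## 1. Introduction

Craven [6, Section 4] gave sufficient Fritz John conditions for a problem with a nonconvex constraint $h(x)=0$, by transferring the problem to the kernel of $h'(a)$. His chart requires that $h'(a)$ be surjective and that its kernel be complemented. His closing remark states, without proof, that these hypotheses can be replaced by *local solvability*: each solution of the linearized equation is tangent to the solution set, uniformly over directions. The question considered here is when that remark is correct.

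Some restriction is needed. The $C^\infty$ function $h(x)=e^{-1/x^2}\sin(\pi/x)$, with $h(0)=0$, has a zero within $O(x^2)$ of each small real $x$, but its zero set is countable. Analytic maps are therefore considered.

For analytic Fredholm problems, tangency of all linearized solutions is known to make the solution set a manifold (see Adams and Simon [1]). That argument uses the Lyapunov–Schmidt reduction, which needs projections onto both kernel and range. In finite dimensions, Behling and Iusem [3] derived a manifold structure from an error bound, and Izmailov, Kurennoy and Solodov [10] characterized error bounds by tangency together with Clarke regularity. Raeburn and Taylor [13] and An and Neeb [2] dispense with projections, but assume that a smooth family of solutions, with derivative onto the kernel, is already given.

Theorem 1 constructs such a family from tangency at one point, when the range is closed, using neither projection. It thereby characterizes Lipschitz error bounds for analytic equations in all Banach spaces. Theorem 2 obtains Craven's chart from this family if the kernel is separable or complemented. Theorem 3 gives a quadratic counterexample for *every* derivative whose range is not closed. The question is thus settled for analytic maps on separable spaces and on Hilbert spaces. If the kernel is both nonseparable and uncomplemented, Theorems 1 and 3 still apply, but the existence of a chart in the closed range case is left open.

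Section 5 gives applications. One of them removes, for reflexive spaces, the Fredholm hypothesis from Feehan's characterization [8] of the Łojasiewicz exponent $\frac12$.

## 2. Preliminaries

Let $X,Z$ be Banach spaces, both real or both complex. Let $h$ be a $Z$-valued map, analytic near $a\in X$, with $h(a)=0$. The origin is placed at $a$. Then
$$h(x)=Ax+\sum_{k\ge2}h_k(x,\dots,x)$$
near $0$, where $h_k$ is $k$-linear and $\|h_k\|\le\beta^k$ for some $\beta$. Write
$$M=h^{-1}(0),\qquad K=A^{-1}(0),\qquad R=A(X).$$

The *tangent cone* $T\subset K$ consists of all limits of $x_j/t_j$ with $x_j\in M$ and $t_j\downarrow0$. Craven's condition of local solvability is

$$\operatorname{dist}(\zeta,M)=o(\|\zeta\|)\quad\text{as }\zeta\to0\text{ in }K.\tag{LS}$$

It implies Abadie's condition $T=K$. A *chart* is a homeomorphism $\varphi$ of a neighbourhood of $0$ in $K$ onto a neighbourhood of $0$ in $M$, with $\varphi(\zeta)=\zeta+o(\|\zeta\|)$.

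By the Bartle–Graves theorem [4, Chapter 1], a continuous linear surjection of Banach spaces has a continuous, generally nonlinear, right inverse $\sigma$ with $\|\sigma(z)\|\le \text{const}\,\|z\|$. Every Banach space is a quotient of some $\ell_1(\Gamma)$, with $\Gamma$ countable if the space is separable.

An *$\ell_2$-manifold* is a separable metric space locally homeomorphic to $\ell_2$; open subsets of $\ell_1$ are examples. The next result is needed only for Theorem 2(b). Part (a) is due to Toruńczyk [14]. Part (b) is a special case of the theorem that fine homotopy equivalences of $\ell_2$-manifolds are near-homeomorphisms (Ferry [9]; see also [5]).

**THEOREM 0.** (a) *Let $(N,d)$ be a separable, completely metrizable, absolute neighbourhood retract. Suppose that, for all continuous $\varepsilon:N\to(0,\infty)$ and $f_n:[0,1]^n\to N$ $(n=1,2,\dots)$, there are continuous $g_n:[0,1]^n\to N$ with $d(g_n,f_n)\le\varepsilon\circ f_n$, such that each point of $N$ has a neighbourhood meeting the image of at most one $g_n$. Then $N$ is an $\ell_2$-manifold.*

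(b) *Let $F:N_1\to N_2$ be a continuous map of $\ell_2$-manifolds, with a continuous right inverse $s$. Suppose that $s\circ F$ is homotopic to the identity by a homotopy preserving each fibre of $F$. Then, for each continuous $\varepsilon:N_2\to(0,\infty)$, there is a homeomorphism $\alpha$ of $N_1$ onto $N_2$ with $d(\alpha,F)\le\varepsilon\circ F$.*

## 3. Local solvability and error bounds

**THEOREM 1.** *For analytic $h$, the following are equivalent.*

(i) *$R$ is closed, and $T$ has nonempty interior in $K$.*

(ii) *$R$ is closed, and* (LS) *holds.*

(iii) *$R$ is closed, and there is an analytic map $\Phi$ from a neighbourhood of $0$ in some Banach space $E$ into $M$, with $\Phi(0)=0$ and $\Phi'(0)(E)=K$.*

(iv) *For some $C$, $\operatorname{dist}(x,M)\le C\|h(x)\|$ for all $x$ near $0$.*

(v) *For some $C$ and some $\gamma\in(\frac12,1]$, $\operatorname{dist}(x,M)\le C\|h(x)\|^\gamma$ for all $x$ near $0$.*

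Two lemmas are required. The first modifies the iteration of [2, 13], so that it applies to approximate solutions and depends continuously on its data.

**LEMMA 1.** *Let $R$ be closed, and let $\pi$ be a continuous linear map of a Banach space $E$ onto $K$. There is $c\ge1$, depending only on $A$ and $\pi$, with the following property. Let $\Theta$ be an $X$-valued $C^1$ map near $0\in E$, with $\Theta(0)=0$ and $\Theta'(0)=\pi$. Let $u\in E$ and $x\in X$ be sufficiently small, and let $\lambda\ge0$ satisfy*
$$8c\|h(x)-h(\Theta(v))\|\le\lambda\quad\text{whenever}\quad\|v-u\|\le2c\|x-\Theta(u)\|.$$
*Then this ball about $u$ contains a point $v$ with $\|x-\Theta(v)\|\le\lambda$, which depends continuously on $(u,x,\lambda)$.*

**Proof.** Let $\sigma_1:R\to X$ and $\sigma_2:K\to E$ be Bartle–Graves right inverses of $A$ and $\pi$. Set $\sigma(w)=\sigma_2(w-\sigma_1(Aw))$. For some $c\ge1$,
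$$\|\sigma(w)\|\le c\|w\|,\qquad\|w-\pi\sigma(w)\|\le c\|Aw\|.$$
Work in neighbourhoods where $h-A$ and $\Theta-\pi$ have Lipschitz constant at most $1/(8c)$.

For $v$ in the stated ball, put $w=x-\Theta(v)$ and $e(v)=\max\{\|w\|-\lambda,0\}$. If $e(v)=0$, let $v^+=v$. Otherwise let $v^+=v+\tau\sigma(w)$, where $\tau=e(v)/\|w\|$. In the latter case
$$c\|Aw\|\le\tfrac18\lambda+\tfrac18\|w\|\le\tfrac14\|w\|,$$
and so
$$\|x-\Theta(v^+)\|\le(1-\tau)\|w\|+\tfrac14\tau\|w\|+\tfrac18\tau\|w\|\le\|w\|-\tfrac12e(v).$$
In both cases $e(v^+)\le\frac12e(v)$ and $\|v^+-v\|\le c\,e(v)$.

The iterates starting at $u$ therefore stay within $2c\,e(u)$ of $u$, hence in the ball. They converge, uniformly in $(u,x,\lambda)$, to a point where $e=0$. Each iterate is continuous in $(u,x,\lambda)$, so the limit is also. ∎

In the second lemma, $(E,\pi)$ is chosen in one of two ways:

(α) $E=\ell_1(\Gamma)$, and $\pi:E\to K$ is a quotient map, with $\|\pi\|\le1$;

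(β) if there is a continuous projection $q$ of $X$ onto $K$, then $E=K$ and $\pi$ is the identity.

The method of formal solution and majorants is classical in deformation theory [11]. The lifting property of $\ell_1(\Gamma)$ is familiar from the theory of holomorphic operator functions (compare [12]).

**LEMMA 2.** *Let $R$ be closed, and let $(E,\pi)$ be as in* (α) *or* (β). *Then at least one of the following holds.*

(I) *There is an analytic map $\Phi$ from a neighbourhood of $0\in E$ into $M$, with $\Phi(0)=0$ and $\Phi'(0)=\pi$. In case* (β), *$q\circ\Phi$ is the identity.*

(II) *There are a continuous polynomial $\Theta:E\to X$, with $\Theta(0)=0$ and $\Theta'(0)=\pi$, and a continuous homogeneous polynomial $P:E\to Z$ of degree $n\ge2$, such that*
$$h(\Theta(u))=P(u)+O(\|u\|^{n+1}),\qquad P(E)\not\subset R.$$

**Proof.** There is a constant $\kappa$, independent of $n$, such that each bounded $n$-linear map $L:E^n\to R$ has an $n$-linear lift $\tilde L:E^n\to X$ with $A\tilde L=L$ and $\|\tilde L\|\le\kappa\|L\|$. In case (α), lift the values of $L$ on tuples of unit basis vectors, and extend multilinearly. In case (β), compose $L$ with the inverse of $A:q^{-1}(0)\to R$.

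Set $\Phi_1=\pi$. Suppose that $m$-linear maps $\Phi_m$ have been found for $m<n$, such that $\Theta(u)=\sum_{m<n}\Phi_m(u,\dots,u)$ satisfies $h(\Theta(u))=O(\|u\|^n)$. The term of degree $n$ in $h\circ\Theta$ is $P(u)=L_n(u,\dots,u)$, where $L_n$ is the symmetrization of
$$\sum_{k\ge2}\ \sum_{n_1+\dots+n_k=n}h_k(\Phi_{n_1},\dots,\Phi_{n_k}).$$
If $P(E)\not\subset R$, then (II) holds. Otherwise $L_n$ takes values in $R$, by polarization, and $\Phi_n=-\tilde L_n$ continues the induction.

Suppose that the induction never stops. Symmetrization does not increase norms, so $\|\Phi_n\|\le b_n$, where
$$b_1=1,\qquad b_n=\kappa\sum_{k\ge2}\beta^k\sum_{n_1+\dots+n_k=n}b_{n_1}\cdots b_{n_k}.$$
These are the Taylor coefficients of the solution of
$$b=t+\frac{\kappa\beta^2b^2}{1-\beta b},\qquad b(0)=0,$$
which is analytic by the scalar implicit function theorem. Hence $\Phi(u)=\sum\Phi_n(u,\dots,u)$ converges near $0$, and all Taylor terms of $h\circ\Phi$ vanish. In case (β), $q\Phi_n=0$ for $n\ge2$. Thus (I) holds. ∎

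**Proof of Theorem 1.** (i)⇒(iii). It suffices to exclude (II), and this will be done for either choice of $(E,\pi)$. Let $\Theta,P,n$ be as in (II), and let $\pi u\in T$. Choose $x_j\in M$ and $t_j\downarrow0$ with $x_j/t_j\to\pi u$. Then $x_j-\Theta(t_ju)=o(t_j)$. So Lemma 1 applies to $t_ju$ and $x_j$, with some $\lambda_j=O(t_j^n)$. It gives
$$v_j=t_ju+o(t_j),\qquad w_j:=x_j-\Theta(v_j)=O(t_j^n).$$
Consequently
$$0=h(x_j)=h(\Theta(v_j))+Aw_j+O(t_j\|w_j\|)=t_j^nP(u)+Aw_j+o(t_j^n).$$
Since $R$ is closed, $P(u)\in R$. The polynomial $u\mapsto P(u)+R\in Z/R$ thus vanishes on $\pi^{-1}(T)$, which has interior points. It therefore vanishes identically, contrary to (II).

(iii)⇒(iv). Apply Lemma 1 with $\Theta=\Phi$ and $\lambda=8c\|h(x)\|$. This gives a continuous map $\Sigma(u,x)$, defined for small $u$ and $x$, with
$$\|\Sigma(u,x)-u\|\le2c\|x-\Phi(u)\|,\qquad\|x-\Phi(\Sigma(u,x))\|\le8c\|h(x)\|.\tag{1}$$
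Since $\Phi$ takes values in $M$, (iv) follows.

(v)⇒(ii). Choose $b$ with $\|h(x)-Ax\|\le b\|x\|^2$ near $0$. For $\zeta\in K$, (v) gives $\operatorname{dist}(\zeta,M)=O(\|\zeta\|^{2\gamma})$, which implies (LS).

Next let $\|y\|\le2$, let $\varepsilon=\|Ay\|$ be small and positive, and put $t=\varepsilon/(18b)$. Then $\|h(ty)\|\le2t\varepsilon$. By (v), there is $y'$ with $ty'\in M$ and
$$\|y'-y\|\le C'\varepsilon^{2\gamma-1}\le1,$$
where $C'$ is a constant. Since $h(ty')=0$, also $\|Ay'\|\le bt\|y'\|^2\le\varepsilon/2$.

Iterate this step from a unit vector $y$ with $\|Ay\|\le\varepsilon_0$, stopping if $K$ is reached. For small enough $\varepsilon_0$, the steps have total length less than $\frac12$, and the limit lies in $K$. Thus $\operatorname{dist}(y,K)<\frac12$. Every nonzero coset of $K$ has a representative $y$ with $\operatorname{dist}(y,K)\ge\frac12\|y\|$, and this must satisfy $\|Ay\|\ge\varepsilon_0\|y\|$. So $A$ is bounded below on $X/K$, and $R$ is closed.

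The implications (iv)⇒(v) and (ii)⇒(i) are immediate. ∎

**REMARKS.** Condition (iv) persists at nearby points of $M$. Hence (i), at one point, implies closed range and local solvability at all nearby solutions. If $R$ is closed, then $T$ either equals $K$ or is nowhere dense in $K$. The example $h(x)=x^2$ shows that $\gamma=\frac12$ cannot be allowed in (v).

## 4. Existence of charts

**THEOREM 2.** *Let the analytic map $h$ satisfy the conditions of Theorem 1.*

(a) *If there is a continuous projection $q$ of $X$ onto $K$, then there is an analytic chart, whose inverse is a restriction of $q$.*

(b) *If $K$ is separable, then there is a chart with $\varphi(\zeta)=\zeta+O(\|\zeta\|^2)$.*

**Proof.** (a) Use choice (β). By (1), each small $x\in M$ equals $\Phi(v)$ for some $v$ with $\|v\|\le2c\|x\|$. Since $q\circ\Phi$ is the identity, $v=qx$. So $\varphi=\Phi$ is the required chart.

(b) By (a), $K$ may be assumed infinite-dimensional. Use choice (α), with $E=\ell_1$. The map $\Phi$ need not be injective, so $\Phi$ and $\pi$ will both be approximated by homeomorphisms on a suitable open subset of $E$.

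Put $\delta=1/(200c^2)$. Choose $r_0<1$ so that, on the balls of radius $r_0$, $\Sigma$ is defined and both $h-A$ and $\Phi-\pi$ have Lipschitz constant at most $\delta$. Set
$$r=\frac{r_0}{20c},\qquad M_r=\{x\in M:\|x\|<r\},\qquad s(x)=\Sigma(0,x),\qquad\rho=\Phi\circ s.$$
By (1), $\|s(x)\|\le2c\|x\|$ and $\|\rho(x)-x\|\le8c\|h(x)\|$.

*Step 1: $M_r$ is an $\ell_2$-manifold.* It lies in the image of $\Phi$, so it is separable. It is closed in an open ball, so it is completely metrizable. The map $\rho$ retracts an open subset of $X$ onto it, so it is an absolute neighbourhood retract.

The remaining hypothesis of Theorem 0(a) is checked by small translations, as is done for groups in [7]. Let $\varepsilon$ and $f_n$ be given. By decreasing $\varepsilon$, assume that it has Lipschitz constant at most $1$ and that $\varepsilon(x)\le\frac14(r-\|x\|)$. As $\varepsilon$ is arbitrary, approximation within $2\varepsilon$ suffices. Write $\varepsilon_n=\varepsilon\circ f_n$.

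Suppose that $g_m$ has been defined for $m<n$. The images of these maps and of $f_n$ are compact, so they lie within $\frac1{48}\min\varepsilon_n$ of some finite-dimensional subspace $F_n\subset X$. There is a unit vector $k_n\in K$ with $\operatorname{dist}(k_n,F_n)\ge\frac13$. Otherwise finitely many balls of radius $\frac25$ would cover the unit sphere of $K$, contrary to Riesz's lemma. Define
$$g_n=\rho\circ(f_n+\varepsilon_nk_n).$$
Since $h\circ f_n=0$ and $Ak_n=0$,
$$\|g_n-f_n-\varepsilon_nk_n\|\le8c\delta\varepsilon_n\le\tfrac1{24}\varepsilon_n.$$
Hence $\|g_n-f_n\|\le2\varepsilon_n$, and $g_n$ takes values in $M_r$. For $m<n$ and all $y,y'$,
$$\|g_n(y)-g_m(y')\|\ge\left(\tfrac13-\tfrac1{24}-\tfrac2{48}\right)\varepsilon_n(y)=\tfrac14\varepsilon_n(y)\ge\tfrac1{12}\varepsilon(g_n(y)).$$
So the ball of radius $\varepsilon(x)/30$ about any $x\in M_r$ meets the image of at most one $g_n$. Theorem 0(a) now applies.

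*Step 2: contraction of the fibres.* Define the open sets
$$W=\{u\in E:\|u\|<r_0,\ \|u\|<8c\|\pi u\|\},\qquad W_M=\{u\in W:\|\Phi(u)\|<r\}.$$
On $W$, $\frac12\|\pi u\|\le\|\Phi(u)\|\le2\|\pi u\|$. If $0\ne x\in M_r$, then $\|\pi s(x)\|\ge\frac12\|x\|$, and so $s(x)\in W_M$. Thus $s$ is a right inverse of $\Phi:W_M\to M_r\setminus\{0\}$.

For $u\in W_M$, put $x=\Phi(u)$ and $p=\|\pi u\|$. For $0\le t\le1$, put
$$v_t=(1-t)u+t\,s(x),\qquad u_t=\Sigma(v_t,x).$$
By (1), $\Phi(u_t)=x$, $u_0=u$ and $u_1=s(x)$. It must be shown that $u_t\in W$.

Now $\|s(x)\|\le4cp$ and $\|u-s(x)\|\le12cp$. Since $\Phi(u)=\Phi(s(x))$, it follows that $\|\pi(u-s(x))\|\le12c\delta p$. Hence, in turn,
$$\|\pi v_t-\pi u\|\le12c\delta tp,\qquad\|\Phi(v_t)-x\|\le24c\delta tp,\qquad\|u_t-v_t\|\le48c^2\delta tp.$$
Therefore $\|u_t\|\le9cp<r_0$, and
$$\|u_t\|-8c\|\pi u_t\|\le(1-t)(\|u\|-8cp)-tcp\,(4-528c^2\delta)<0.$$
So the homotopy stays in $W_M$ and preserves fibres. Theorem 0(b) gives a homeomorphism
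$$\alpha_M:W_M\to M_r\setminus\{0\},\qquad\|\alpha_M(u)-\Phi(u)\|\le\|\Phi(u)\|^2.$$

*Step 3: the chart.* Steps 1 and 2 also apply with $h,\Phi,M$ replaced by $A,\pi,K$, and with the same constants. They give a homeomorphism $\alpha_K$ of $W_K=\{u\in W:\|\pi u\|<r\}$ onto $\{\zeta\in K:0<\|\zeta\|<r\}$, with $\|\alpha_K(u)-\pi u\|\le\|\pi u\|^2$.

Both $\|\alpha_M(u)\|$ and $\|\alpha_K(u)\|$ lie between fixed positive multiples of $\|u\|$. The open set $W'=W_M\cap W_K$ contains all sufficiently small points of $W$. Hence $\alpha_K(W')$ and $\alpha_M(W')$ are punctured neighbourhoods of $0$ in $K$ and $M$ respectively.

Define $\varphi=\alpha_M\circ\alpha_K^{-1}$ on $\alpha_K(W')$, and $\varphi(0)=0$. Since $\Phi(u)-\pi u=O(\|u\|^2)$, it follows that $\varphi(\zeta)-\zeta=O(\|\zeta\|^2)$. The norm comparisons show that $\varphi$ and $\varphi^{-1}$ are continuous at $0$. ∎

**REMARK.** In case (a), differentiating $h\circ\varphi=0$ twice shows that, for $\zeta\in K$, $h''(0)[\zeta]^2\in R$ and
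$$\varphi''(0)[\zeta]^2=-\big(A|_{q^{-1}(0)}\big)^{-1}h''(0)[\zeta]^2.$$
So the formula for $(g\circ\varphi)''(0)$ in [6] remains valid without surjectivity. In case (b), no differentiability of $\varphi$ away from $0$ is claimed.

An and Neeb [2, Remark 2.2] showed, for one diagonal operator and a $C^1$ map, that extra zeros can accumulate when the range is not closed. This happens for every such operator, and with a polynomial.

**THEOREM 3.** *Let $A:X\to Z$ be any continuous linear map whose range is not closed. Then there is a continuous polynomial $h$ of degree two, with $h(0)=0$ and $h'(0)=A$, such that $K\subset M$ but $0$ has no connected neighbourhood in $M$. Thus* (LS) *holds, and no chart exists.*

**Proof.** First let $B:X\to Z$ have nonclosed range, and let $\eta>0$. It is claimed that there are $u\in X$ and $z^*$ in the dual space $Z'$ with
$$\|u\|\le2,\qquad\|z^*B\|\le1,\qquad z^*Bu=1,\qquad\|Bu\|<\eta.\tag{2}$$
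Let $G$ be the closure of the image under $B$ of the unit ball. If $G$ contained every point of $B(X)$ of norm less than $\eta$, the usual proof of the open mapping theorem would show that $B(X)$ is closed. So there is $z\in B(X)\setminus G$ with $\|z\|<\eta$. After halving $z$ a suitable number of times, $z\in2G\setminus G$. Separation gives $z^*$ with $|z^*|\le1$ on $G$ and $|z^*z|>1$. Choose $u'$ with $\|u'\|\le2$, and with $Bu'$ so near $z$ that $\|Bu'\|<\eta$ and $|z^*Bu'|>1$. Then $u=u'/(z^*Bu')$ satisfies (2).

Next, $u_n\in X$, $z_n^*\in Z'$ and $t_n>0$ are constructed so that the functionals $\xi_n=z_n^*A$ satisfy
$$\xi_m(u_n)=\delta_{mn},\qquad\|\xi_n\|\le1,\qquad\|t_nu_n\|\le2/n,\qquad\|Au_n\|\le2^{-n}t_n.$$
Given these for indices less than $n$, define the projection $Jx=x-\sum_{j<n}\xi_j(x)u_j$. The range of $B=AJ$ has finite codimension in $R$, so it is not closed. Put $t_n=1/(n\|J\|)$, and apply (2) with $\eta=2^{-n}t_n$. Set
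$$u_n=Ju,\qquad z_n^*=z^*-\sum_{j<n}(z^*Au_j)z_j^*.$$
Then $\xi_n=z^*AJ$, and the required properties follow.

Define
$$h(x)=Ax-\sum_nt_n^{-1}\xi_n(x)^2Au_n.$$
The series is a continuous quadratic map, and $h$ vanishes on $K$ and at each point $t_nu_n$. Since
$$z_n^*h(x)=\xi_n(x)-t_n^{-1}\xi_n(x)^2,$$
the functional $\xi_n$ takes only the values $0$ and $t_n$ on $M$. So no connected subset of $M$ contains both $0$ and $t_nu_n$, although $t_nu_n\to0$. ∎

## 5. Applications to optimization

In this section the spaces are real. Let $S$ be a closed convex cone in a Banach space $Y$, with $\operatorname{int}S\ne\emptyset$ and $S\ne Y$, and let $S^*$ be its dual cone. Let $\Omega$ be the feasible set of

$$\text{minimize }\{f(x):-g(x)\in S,\ h(x)=0\},\tag{P}$$

and let $0\in\Omega$. The map $h$ is still analytic.

**THEOREM 4.** *Let $R$ be closed, let $T$ have nonempty interior in $K$, and let $K$ be separable or complemented, so that a chart $\varphi$ exists. Let $f$ and $g$ be Fréchet differentiable at $0$. Suppose that, for all small nonzero $\zeta\in K$,*
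$$f(\varphi(\zeta))<f(0)\Rightarrow f'(0)\zeta<0,\qquad g(\varphi(\zeta))-g(0)-g'(0)\zeta\in\operatorname{int}S.$$
*Suppose also that there are $r\ge0$, $v\in S^*$, $w\in Z'$, with $r$ and $v$ not both zero, such that*
$$rf'(0)+vg'(0)+wA=0,\qquad vg(0)=0.$$
*Then $0$ is a local minimum of* (P).

**Proof.** The argument is that of [6]. Otherwise there is a small $\zeta$ with $\varphi(\zeta)\in\Omega$ and $f(\varphi(\zeta))<f(0)$. Then $f'(0)\zeta<0$ and $-g(0)-g'(0)\zeta\in\operatorname{int}S$. Hence $rf'(0)\zeta+vg'(0)\zeta<0$, which is impossible since $A\zeta=0$. ∎

**REMARK.** The two hypotheses say that $f\circ\varphi$ is pseudoconvex, and $g\circ\varphi$ strictly $S$-convex, at $0$. Pseudoconvexity of $f$ itself, as printed in [6, Theorem 4], is not enough. For $f=x_2$, $g=x_1^2-1$, $h=1-x_1^2-x_2^2$ and $S=\mathbf R_+$, the printed hypotheses hold at $(0,1)$, which is a strict maximum.

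The next result gives the error bound usually derived from the Mangasarian–Fromovitz condition, without surjectivity of $A$ and with no restriction on $K$.

**THEOREM 5.** *Let $R$ be closed, and let $g$ be $C^1$. Suppose that*
$$D=\{\zeta\in K:-g(0)-g'(0)\zeta\in\operatorname{int}S\}$$
*is nonempty and is contained in the tangent cone to $\Omega$ at $0$. Then, for some $C$ and all $x$ near $0$,*
$$\operatorname{dist}(x,\Omega)\le C\big(\|h(x)\|+\operatorname{dist}(-g(x),S)\big).$$

**Proof.** The set $D$ is open in $K$ and lies in $T$. So Theorem 1 supplies $\Phi$ and $\Sigma$. Choose $d\in E$ with $\Phi'(0)d\in D$, and put
$$e=-g(0)-g'(0)\Phi'(0)d,\qquad p(y)=\inf\{t:te-y\in S\}.$$
Then $p$ is sublinear and Lipschitz, $p(y-te)=p(y)-t$, and $p(y)\le0$ exactly when $-y\in S$.

Let $G=g\circ\Phi$. As $(u,\tau)\to0$ with $\tau\ge0$,
$$G(u+\tau d)=(1-\tau)G(u)-\tau e+o(\tau).$$
So $p(G(u+\tau d))\le(1-\tau)p(G(u))-\frac12\tau$ for small $u$ and $\tau$.

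Take $u=\Sigma(0,x)$ and $\tau=2\max\{p(G(u)),0\}$. Then $\Phi(u+\tau d)\in\Omega$. By (1), both $\|x-\Phi(u)\|$ and $\tau$ are bounded by a constant multiple of $\|h(x)\|+\operatorname{dist}(-g(x),S)$. Since $\Phi$ is locally Lipschitz, the result follows. ∎

Finally, Theorem 1 is applied to the equation $f'(x)=0$.

**THEOREM 6.** *Let $X$ be reflexive, and let $f$ be a real analytic function near $0\in X$, with $f'(0)=0$. Then*
$$|f(x)-f(0)|^{1/2}\le C\|f'(x)\|\tag{3}$$
*holds near $0$, for some $C$, if and only if the $X'$-valued map $h=f'$ satisfies the conditions of Theorem 1.*

**Proof.** If those conditions hold, then $f\circ\Phi$ has zero derivative, and so equals $f(0)$ near $0$. By (1), $x$ lies within $8c\|f'(x)\|$ of the critical point $\Phi(\Sigma(0,x))$. Taylor's formula at that point gives (3).

Conversely, assume (3). Replacing $x$ by $tx$ and letting $t\to0$ gives $|\langle Ax,x\rangle|\le2C^2\|Ax\|^2$, where $A=f''(0)$ is symmetric. By polarization and scaling,
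$$|\langle Ax,y\rangle|\le4C^2\|Ax\|\,\|Ay\|.$$
By symmetry and reflexivity, $R$ is dense in the annihilator $K^\perp$. Taking the supremum over $\|Ax\|\le1$ therefore gives $\operatorname{dist}(y,K)\le4C^2\|Ay\|$. Hence $R$ is closed, and $R=K^\perp$.

Suppose that (II) of Lemma 2 holds. Then
$$(f\circ\Theta)'(u)=P(u)\circ\pi+O(\|u\|^{n+1}).$$
The leading term is not identically zero, because $P(E)\not\subset K^\perp$. So $f\circ\Theta-f(0)$ begins with a nonzero homogeneous term of degree $n+1$. At $x=\Theta(tu)$, for suitable $u$, the left side of (3) has exact order $t^{(n+1)/2}$, while the right side is $O(t^n)$. This is impossible for $n\ge2$. Thus (I) holds, and gives condition (iii). ∎

**REMARK.** In Hilbert space, Theorems 6 and 2(a) show that (3) makes the critical set, near $0$, an analytic submanifold tangent to the kernel of the Hessian. Feehan [8] obtained this conclusion for Fredholm Hessians. Here the kernel may be infinite-dimensional, closed range is deduced, and the critical point need not be a minimum.
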